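# A complete graphical criterion for identifying causal effects in conditionally Markov multi-state models with one latent node and relevant edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time event histories in which observed finite-state processes interact with one latent node. This node may collect any finite number of counting processes with unrestricted memory, may be affected by treatment, and may contain a recorded terminal event such as death. We assume bounded intensities, and that the observed processes act on each other through their current states, can make every transition at a rate bounded away from zero, and have a vanishing effect on the latent node during vanishingly short episodes. We also assume *relevance*, a generic rank condition saying that edges between observed processes are active for every individual at almost all times.

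Call a process *anchored* if it can be reached from an unconfounded process along a directed path on which no earlier process is a parent of the latent node. We prove that the law of the true, latent-dependent intensities of a process is identified if and only if the process is anchored. The effects of all interventions on given treatments are identified if and only if no unanchored treatment has an unanchored child that leads to the outcomes without passing through a treatment. In particular, in this model a binary instrument process identifies population effects on survival without monotonicity or effect homogeneity, even with feedback between treatment and unmeasured confounders.

## 1. Introduction

Unmeasured time-dependent confounding is a main obstacle to causal inference from event histories. A patient's unrecorded health influences when treatment is started and stopped, responds to that treatment, and determines survival. One would like to read from a graph exactly when a treatment effect can be recovered in such a system.

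Røysland, Ryalen, Nygård and Didelez (2022) gave causal semantics to the local independence graphs of Didelez (2008). They showed that re-weighting identifies the effect of a changed treatment intensity when the latent processes are *eliminable*, which is a form of no unmeasured confounding. They left open the question of necessary conditions, such as those known for causal DAGs (Tian and Pearl, 2002; Shpitser and Pearl, 2008). Later work includes identification for marked point processes under exchangeability (Ryalen et al., 2026), and do-calculi for summary graphs (Ferreira and Assaad, 2024) and stochastic differential equations (Boeken and Mooij, 2026).

We give a necessary and sufficient criterion for the class of models in which local independence originated: multi-state processes that act on each other through their current states (Schweder, 1970; Nodelman et al., 2002; Didelez, 2007). We require all observed transitions to be possible and add one latent node of unknown internal structure. Under a relevance condition on the observed edges, the answer differs sharply from the one for DAGs. An unconfounded process that does not affect the latent node reveals the law of the true intensities of its children, however strongly these are confounded. Those children that do not affect the latent node then do the same for their own children. We show that this propagation, followed by re-weighting and marginalisation, exhausts what can be identified.

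The simplest case is that of an instrument. For a single decision, an instrument generally yields only bounds (Balke and Pearl, 1997) or an effect among compliers (Imbens and Angrist, 1994). Longitudinal methods add assumptions such as a compliance difference that is free of the confounder (Cui et al., 2023), or an additive or linear structure (Jiang et al., 2023; Mogensen, 2022). Pennig et al. (2026) show that temporal structure lets one instrument process identify multi-dimensional effects. Other routes use mixed proportional hazards (Abbring and van den Berg, 2003) or a finite hidden Markov chain (Rydén, 1996). Our positive results need no proportionality, additivity or homogeneity, and no bound on the number of latent states.

Two of our tools come from probability theory. The quantities we extract from the data are versions of the reciprocal characteristics that Conforti and Léonard (2017) studied, through short-time expansions, for a single Markov chain. Our counterexamples are intertwinings in the sense of Rogers and Pitman (1981).

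The outline is as follows. Section 2 defines the model. Section 3 characterises the intensities that are identified, and Section 4 gives the criterion for causal effects. Section 5 illustrates it. Proofs are in the appendices.

## Set-Up and Notation

Individuals are followed on $[0,T]$. A finite set $V$ indexes observed processes $Z^i$ with finite state spaces $E_i$, $|E_i|\ge 2$. We write $\zeta$ for a joint state and $z$ for a path. A *transition* is a pair $e=(\zeta,\zeta')$ of joint states differing in exactly one coordinate, and $\mathcal E_i$ is the set of transitions that change coordinate $i$. A *rate vector* $\alpha$ assigns a positive number to each transition. Its generator and exit rates are

$$
Lh(\zeta)=\sum_{e=(\zeta,\zeta')}\alpha_e\{h(\zeta')-h(\zeta)\},\qquad q(\zeta)=\sum_{e=(\zeta,\zeta')}\alpha_e .
$$

The latent node $U=(U_0,N^1,\dots,N^p)$ consists of a baseline variable in a standard Borel space and finitely many counting processes. A specified, possibly empty, subset $O$ of these counting processes is recorded. One recorded process may be *terminal*, meaning that observation ends at its first jump time $\tau$. Otherwise $\tau=\infty$. Values of processes after $\tau$ are only a formal device.

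## 2. Multi-State Local Independence Models with a Latent Node

### 2.1 Graph and intensities

Let $G$ be a directed graph on $V\cup\{U\}$, with cycles allowed, and put $B=\mathrm{pa}(U)$. A rate vector is *compatible* with $G$ if, for $(\zeta,\zeta')\in\mathcal E_i$, the rate depends only on $\zeta_i$, $\zeta_i'$ and the states of the observed parents of $i$.

**Definition 1.** The model $\mathcal P(G)$ consists of the distributions of $(Z,U)$, without simultaneous jumps, that satisfy the following for some $\kappa\ge1$.

* **(M1)** Transition $e=(\zeta,\zeta')$ has intensity $I(Z_{t-}=\zeta)\,\alpha_e(t,U)$. The rate vector $\alpha(t)=\alpha(t,U)$ is adapted to the history of $U$, left-continuous and compatible with $G$, with entries in $[1/\kappa,\kappa]$. The rates of node $i$ are non-random unless $U\to i$.
* **(M2)** $N^k$ has a predictable intensity $\beta_k(t,Z^B_{t-},Z^B,U)\le\kappa$. It is continuous in its third argument, the past of $Z^B$, for the distance $\mathrm{Leb}\{v<t: z^B_v\ne\bar z^B_v\}$.

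The joint law of $(Z_0,U_0)$ is unrestricted. The numbers $p$ and $\kappa$ and the space of $U_0$ are unknown.

The rates may therefore jump with the latent process and depend on its whole past. Latent progression and death may depend on current treatment, and continuously on cumulative dose. Feedback $X\rightleftarrows U$ between a treatment $X$ and the latent node is allowed.

### 2.2 Relevance

An edge only permits a dependence. As in any instrumental variable argument, we need the dependence to be present.

**Definition 2.** A compatible rate vector is *relevant at* $j\in V$ if the following holds for every function $h$ of the joint state: if neither $h$ nor $Lh$ depends on $\zeta_j$, then $h$ does not depend on the state of any observed child of $j$. It is *relevant* if this holds at every $j$. The model $\mathcal P_{\rm rel}(G)$ consists of those $P\in\mathcal P(G)$ for which, at almost every $t$, $\alpha(t)$ is almost surely relevant on $\{\tau>t\}$.

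Suppose that $j$ has one observed child, which is binary. Then relevance at $j$ says that, whatever the states of the other processes, $\zeta_j$ changes at least one of the child's two rates. The size and sign of the change may vary with time and with the latent history.

**Proposition 1.** *The relevant rate vectors form an open and dense subset of the compatible ones, with a complement of measure zero.*

### 2.3 Interventions and identifiability

Fix treatments $A\subset V$ and outcomes $Y\subset (V\setminus A)\cup\{U\}$. Here $U\in Y$ means that $O$ is non-empty and is among the outcomes. If there is a terminal event, we require $U\in Y$.

An *intervention* replaces the intensities of $Z^A$ by bounded, non-negative, predictable functions of the history of treatments and outcomes. We assume causal validity in the sense of Røysland et al. (2022): the other intensities, given the full history, and the initial law stay the same. Call the resulting distribution $\tilde P$. The *effect* of the intervention is the family of $\tilde P$-laws of treatments and outcomes on $[0,s]$, restricted to $\{\tau>s\}$, for $s\le T$. It includes the survival function $\tilde P(\tau>s)$.

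Two distributions are *observationally equivalent* if, for every $s\le T$, they give the same law to $(Z,O)$ on $[0,s]$, restricted to $\{\tau>s\}$. A quantity is *identified* in a model if it agrees on any two observationally equivalent members.

## 3. Identifiability of Latent-Dependent Intensities

### 3.1 Anchored processes

**Definition 3.** A node $i\in V$ is *anchored* if there is a directed path $j_0\to\cdots\to j_m=i$ in $V$, with $m\ge0$, such that

1. $U$ is not a parent of $j_0$, and
2. none of $j_0,\dots,j_{m-1}$ is a parent of $U$.

All other nodes, including $U$, are *unanchored*.

Every node on the path except the first may be confounded, and the last may affect $U$. Let $\Lambda$ denote the process of rates $\alpha_e(t,U)$ of all anchored nodes. It includes the rates out of states that the individual does not occupy at time $t$.

**Theorem 1.** *Consider the model $\mathcal P_{\rm rel}(G)$.*

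*(a) For every $s\le T$, the joint law of $(Z,O,\Lambda)$ up to time $s$, restricted to $\{\tau>s\}$, is identified.*

*(b) If $i\in V$ is unanchored, the law of the rates of $i$ is not identified.*

Part (a) does not reconstruct the rates of a given individual. It gives their conditional law given that individual's data, which is enough for re-weighting.

### 3.2 Example: how an instrument reveals the treatment intensity

Take binary processes $J$ and $X$ with graph $J\to X\rightleftarrows U$. Let $a_x(t)$ and $b_x(t)$ be an individual's rates of starting and stopping treatment when $J=x$. The rates of $J$ are non-random and can be read from the data.

A very short treatment episode at time $t$, begun while $J=x$ and ended while $J=x'$, multiplies the full likelihood by $a_x(t)b_{x'}(t)$, up to known factors. Histories with several such episodes therefore give all mixed moments of these products. This is not yet enough, since multiplying every $a_x$ by a latent factor and dividing every $b_x$ by it leaves the products unchanged.

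Now move a jump of $J$ slightly, at a time when the individual is untreated. Since $J$ does not act on $U$, the log-likelihood changes at rate $\pm\{a_1(t)-a_0(t)\}$, up to known terms. The moments of this difference are thus available as well. Where $a_1\neq a_0$,

$$
a_0=\frac{a_1-a_0}{(a_1b_0)/(a_0b_0)-1},
$$

and the other rates follow. Once the rates of a process are known in this sense, it can play the part of $J$ for its own children, provided that it does not act on $U$.

## 4. A Complete Criterion for Causal Effects

### 4.1 The criterion

Let $D$ be the set of nodes from which $Y$ can be reached by a directed path that avoids $A$. Thus $Y\subset D$ and $D\cap A=\emptyset$. Call a member of $\mathcal P(G)$ *finite Markov* if all its intensities are time-constant functions of $Z_{t-}$ and the state of a finite-state latent process.

**Theorem 2.** *Let $G$ have one latent node, as in Section 2. The following are equivalent.*

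1. *The effect of every intervention on $A$ is identified in $\mathcal P_{\rm rel}(G)$.*
2. *The effect of every intervention on $A$ is identified among the finite Markov members of $\mathcal P_{\rm rel}(G)$.*
3. *There is no edge $a\to w$ with $a\in A$, $w\in D$, and both $a$ and $w$ unanchored.*

Condition 3 can be checked in linear time, by one forward search for the anchored nodes and one backward search for $D$. By statement 2, the criterion is also complete for continuous-time Bayesian networks with positive, relevant rates and one hidden node of unknown size.

### 4.2 Re-weighting

Let $\lambda^e$ be the intensity of transition $e$ given the full history, including $U$. Let $\tilde\lambda^e$ be its interventional counterpart, and $\mathcal E_A=\bigcup_{a\in A}\mathcal E_a$. The likelihood ratio of $\tilde P$ to $P$ at time $s$ is

$$
W_s=\prod_{\substack{\text{jumps }(t,e)\\ t\le s,\ e\in\mathcal E_A}}\frac{\tilde\lambda^e_t}{\lambda^e_t}\ \exp\Big\{-\sum_{e\in\mathcal E_A}\int_0^s(\tilde\lambda^e_t-\lambda^e_t)\,dt\Big\}.
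$$

Under confounding, this weight cannot be computed from the data. If all treatments are anchored, however, it is a function of $(Z,O,\Lambda)$, and Theorem 1(a) gives the following.

**Corollary 1.** *Suppose that every treatment is anchored, for example because it has an observed parent that is not adjacent to $U$. Then $E(W_s\mid Z_{[0,s]},O_{[0,s]})$ is identified on $\{\tau>s\}$ in $\mathcal P_{\rm rel}(G)$. Re-weighting by it gives the interventional law of all observed processes on this event.*

The instrument may have direct edges into other nodes of $V$, including outcomes. An exclusion restriction is needed only with respect to the latent node, which contains the terminal event.

### 4.3 The role of relevance

**Proposition 2.** *In $\mathcal P(G)$, without relevance, the effect of every intervention on $A$ is identified if and only if there is no edge $a\to w$ with $a\in A\cap\mathrm{ch}(U)$ and $w\in D\cap(\mathrm{ch}(U)\cup\{U\})$.*

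This is a condition of the classical kind, excluding a treatment that is confounded with one of its children (Tian and Pearl, 2002). Theorem 2 says that under relevance an anchored process counts as unconfounded, and that nothing more is gained.

**Remark 1.** Suppose that there is also right censoring, which alters no other intensity and has a bounded intensity depending only on the observed past. Its likelihood factor is then a function of the data and can be divided out, as in Section 5 of Røysland et al. (2022). The results above are unchanged.

## 5. Illustration: Intermittent Medication and Drug Supply

Let $X$ indicate current use of a drug. Let $U$ contain unmeasured disease progression and the recorded time of death. Let $J$ indicate a local supply shortage, $S$ whether the patient has a stock of the drug, and $R$ a reversible outcome such as sick leave. The table shows six structural assumptions, with $A=\{X\}$.

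| | Graph | Outcome | Anchored nodes | Identified in $\mathcal P_{\rm rel}(G)$ |
|---|---|---|---|---|
| 1 | $J\to X\rightleftarrows U$ | death | $J,X$ | yes |
| 2 | $J\to S\to X\rightleftarrows U$, $\ U\to S$ | death | $J,S,X$ | yes |
| 3 | graph 2 with $S\to U$ | death | $J,S$ | no |
| 4 | $X\to R$, $\ X\leftarrow U\to R$ | $R$ | none | no |
| 5 | graph 4 with $X\leftarrow J\to R$ | $R$ | $J,X,R$ | yes |
| 6 | graph 4 with $J\to R$ | $R$ | $J,R$ | yes |

There is no terminal event in rows 4–6. By Proposition 2, identification fails in all six rows without relevance.

Røysland et al. (2022, Section 4.2) mention a pharmacy shortage as a process that may be ignored when there is no confounding. Row 1 shows that recording such a process can replace the assumption of no confounding. In row 2 the direct cause $S$ of treatment is itself confounded. In row 5 the instrument affects the outcome directly. In row 6 it does not affect the treatment at all.

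## 6. Conclusions and Discussion

For the model of Section 2, under relevance, we have determined which latent-dependent intensities and which causal effects are identified. Both answers depend only on whether processes can be reached from unconfounded ones without passing through a parent of the latent node.

The assumptions are substantive. Relevance excludes individuals who do not respond to the instrument. Condition (M1) excludes once-only treatments, and also dependence of the observed rates on the observed past other than through the current state and $U$. We therefore do not settle the fully history-dependent model of Røysland et al. (2022). Several latent nodes can be merged into one, and the criterion for the merged graph is then sufficient. Knowledge of their internal structure may give further identification.

Finally, these are results on identification. The proof uses rare histories with many closely spaced events, so non-parametric estimation is likely to be difficult, and we claim no convergence rate. When the criterion holds, a fitted latent-state model estimates an effect that does not owe its identifiability to the chosen parametric form.

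## References

Abbring, J. H. and van den Berg, G. J. (2003) The nonparametric identification of treatment effects in duration models. *Econometrica*, 71, 1491–1517.

Balke, A. and Pearl, J. (1997) Bounds on treatment effects from studies with imperfect compliance. *J. Am. Statist. Ass.*, 92, 1171–1176.

Boeken, P. and Mooij, J. M. (2026) Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140.

Conforti, G. and Léonard, C. (2017) Reciprocal classes of random walks on graphs. *Stoch. Process. Appl.*, 127, 1870–1896.

Cui, Y., Michael, H., Tanser, F. and Tchetgen Tchetgen, E. (2023) Instrumental variable estimation of the marginal structural Cox model for time-varying treatments. *Biometrika*, 110, 101–118.

Didelez, V. (2007) Graphical models for composable finite Markov processes. *Scand. J. Statist.*, 34, 169–185.

Didelez, V. (2008) Graphical models for marked point processes based on local independence. *J. R. Statist. Soc. B*, 70, 245–264.

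Ferreira, S. and Assaad, C. K. (2024) Identifying macro conditional independencies and macro total effects in summary causal graphs with latent confounding. arXiv:2407.07934.

Gilbarg, D. and Trudinger, N. S. (2001) *Elliptic Partial Differential Equations of Second Order*. Springer.

Imbens, G. W. and Angrist, J. D. (1994) Identification and estimation of local average treatment effects. *Econometrica*, 62, 467–475.

Jacod, J. (1975) Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrsch. verw. Geb.*, 31, 235–253.

Jiang, Z., Chen, S. and Ding, P. (2023) An instrumental variable method for point processes: generalised Wald estimation based on deconvolution. arXiv:2301.03246.

Mogensen, S. W. (2022) Instrumental processes using integrated covariances. arXiv:2211.00740.

Nodelman, U., Shelton, C. R. and Koller, D. (2002) Continuous time Bayesian networks. *Proc. UAI*, 378–387.

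Pennig, L., Mogensen, S. W. and Kilbertus, N. (2026) Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674.

Rogers, L. C. G. and Pitman, J. W. (1981) Markov functions. *Ann. Probab.*, 9, 573–582.

Røysland, K., Ryalen, P., Nygård, M. and Didelez, V. (2022) Graphical criteria for the identification of marginal causal effects in continuous-time survival and event-history analyses. arXiv:2202.02311.

Ryalen, P. C., Stensrud, M. J. and Røysland, K. (2026) On causal inference with marked point process data. arXiv:2604.12977.

Rydén, T. (1996) On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions. *J. Appl. Probab.*, 33, 640–653.

Schweder, T. (1970) Composable Markov processes. *J. Appl. Probab.*, 7, 400–410.

Shpitser, I. and Pearl, J. (2008) Complete identification methods for the causal hierarchy. *J. Mach. Learn. Res.*, 9, 1941–1979.

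Tian, J. and Pearl, J. (2002) A general identification condition for causal effects. *Proc. AAAI*, 567–573.

## Appendix A. Rate vectors and proof of Proposition 1

*Proof of Proposition 1.* Fix $j$. Consider the linear map that sends a function $h$ not depending on $\zeta_j$ to the differences of $Lh$ between values of $\zeta_j$. Its entries are linear in $\alpha$. Its kernel always contains the functions that depend neither on $j$ nor on the observed children of $j$. Relevance at $j$ says that the kernel is no larger. This is the non-vanishing of some minor of a fixed order, so it suffices to give one relevant vector.

Fix states $x_j\in E_j$, and let every rate of node $i$ be $1+\#\{j\in\mathrm{pa}(i)\cap V:\zeta_j=x_j\}$. Changing $\zeta_j$ to $x_j$ adds to $Lh$ the result of applying the unit-rate generator of the children of $j$ to $h$. For fixed values of the other coordinates, this generator is irreducible on the states of the children. Its kernel is therefore as required. ∎

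For a closed walk $\gamma=(e_1,\dots,e_n)$ of transitions and a transition $e=(\zeta,\zeta')$, define the *loop product* and the *contrast*

$$
c_\gamma(\alpha)=\prod_k\alpha_{e_k},\qquad \delta_e(\alpha)=q(\zeta')-q(\zeta).
$$

**Lemma 1.** *Let $\alpha$ be relevant at $j$. Suppose that $\alpha'$ has the same loop products as $\alpha$, and the same rates and contrasts on $\mathcal E_j$. Then $\alpha'=\alpha$ on $\mathcal E_i$ for every observed child $i$ of $j$.*

*Proof.* Let $h(\zeta)$ be the product of $\alpha'_e/\alpha_e$ along a walk from a fixed state to $\zeta$. Any two such walks can be closed by the same return walk, so $h$ is well defined. Then $\alpha'_{(\zeta,\zeta')}=\alpha_{(\zeta,\zeta')}h(\zeta')/h(\zeta)$, and hence $q'-q=Lh/h$.

Equality of the rates on $\mathcal E_j$ shows that $h$ does not depend on $\zeta_j$. Equality of the contrasts shows the same for $q'-q$, and hence for $Lh$. By relevance, $h$ does not depend on $\zeta_i$. ∎

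## Appendix B. Proof of Theorem 1(a)

Let $P,P'\in\mathcal P(G)$ be observationally equivalent, with a common $\kappa$, and fix $s\in(0,T]$. Primes denote objects formed under $P'$.

### B.1 Densities at tied times

A *record* $z$ consists of an initial state $z_0$, a walk $e_1,\dots,e_n$ from it, and times $0<t_1\le\dots\le t_n\le s$. Ties are allowed. We write $z_t$ for the state after all transitions at times at most $t$.

Let $\mu_\zeta$ be the product of the measure $P(Z_0=\zeta,U_0\in\cdot)$ and the law of $p$ independent unit Poisson processes on $[0,s]$. By the likelihood formula of Jacod (1975), the density of $(Z,U)$ with respect to $\mu_{z_0}(du)\,dt_1\cdots dt_n$ is

$$
f(z,u)=\prod_{k=1}^n\alpha_{e_k}(t_k,u)\,\exp\Big\{-\int_0^s q(t,z_t,u)\,dt\Big\}\,g(z^B,u). \tag{1}
$$

Here $q(t,\cdot,u)$ is the exit rate of $\alpha(t,u)$. Abbreviating $\beta_k(t)=\beta_k(t,z^B_{t-},z^B,u)$, the last factor is

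$$
g(z^B,u)=\prod_{\text{jumps }(t,k)\text{ of }u}\beta_k(t)\,\exp\Big[\sum_k\int_0^s\{1-\beta_k(t)\}\,dt\Big].
$$

We use (1) to define $f$ for all records. For bounded measurable $H(u)$, put

$$
\bar f_H(z)=\int H(u)f(z,u)\,\mu_{z_0}(du).
$$

Suppose that records $z^r$ have the same walk as $z$, and that their times converge to those of $z$ from below. By (M1) and (M2),

$$
f(z^r,u)\to f(z,u) \tag{2}
$$

for every $u$ without a jump at $t_1,\dots,t_n$, and so for almost every $u$. Moreover $f\le\kappa^{n+n(u)}e^{ps}$, where $n(u)$ is the number of jumps of $u$. This bound is integrable, so $\bar f_H(z^r)\to\bar f_H(z)$.

Let $\Phi$ be a family of continuous functions of a rate vector. A *$\Phi$-test* is a variable

$$
H=I(\tau>s)\,\psi(O_{[0,s]})\,F\{\varphi_1(\alpha(v_1)),\dots,\varphi_l(\alpha(v_l))\},
$$

with $\psi$ bounded and measurable, $F$ continuous, $\varphi_k\in\Phi$ and $v_k\in(0,s]$. The arguments of $F$ lie in a compact set.

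Call $\Phi$ *revealed* if $Z$, $O$ and the processes $\varphi(\alpha(\cdot))$, $\varphi\in\Phi$, have the same joint law up to time $s$, on $\{\tau>s\}$, under $P$ and $P'$. This holds if and only if

$$
\bar f_H(z)=\bar f'_{H'}(z)\quad\text{for every $\Phi$-test $H$ and every record $z$.} \tag{3}
$$

Indeed, equality of the laws is equivalent to (3) for almost every $z$, for each test. Every record can be approached from below within a set of full measure, so (2) extends the equality to all records. By observational equivalence, the empty family is revealed.

### B.2 Enlarging a revealed family

**Lemma 2.**

*(a) If $U$ is not a parent of $i$, the rates of $i$ agree under $P$ and $P'$.*

*(b) The family of all loop products is revealed.*

*(c) Let $j\notin B$. If a revealed family $\Phi$ contains all loop products and the rates $\alpha_e$, $e\in\mathcal E_j$, then $\Phi\cup\{\delta_e:e\in\mathcal E_j\}$ is revealed.*

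*Proof.* (a) Let $e=(\zeta,\zeta')\in\mathcal E_i$ and $H=I(\tau>s)$. Take a record $z$ that starts in a state of positive probability and ends in $\zeta$. Then $\bar f_H(z)>0$, because the paths $u$ without jumps contribute positively. Appending $e$ at time $s$ multiplies $\bar f_H(z)$ by the non-random number $\alpha_e(s)$. By (3), $\alpha_e(s)=\alpha_e'(s)$, and $s$ was arbitrary.

(b) Fix $z$. Insert at time $v$ a closed walk $\gamma$ starting from $z_v$. This leaves the path $t\mapsto z_t$ unchanged and multiplies $f(z,u)$ by $c_\gamma(\alpha(v,u))$. Repeated insertions give (3), for this $z$, whenever $F$ is a monomial in such loop products. The Stone–Weierstrass theorem extends this to continuous $F$.

Any other loop product $c_\gamma$ is a quotient of two of these: walk from $z_v$ to the start of $\gamma$ and back, with and without traversing $\gamma$. So (3) holds for all tests.

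(c) We show, by induction on the number of factors, that (3) holds when $H$ is a $\Phi$-test times a product of factors $\delta_e(\alpha(t))$ with $e\in\mathcal E_j$ and $t\in(0,s]$. The claim then follows from the Stone–Weierstrass theorem.

Suppose that (3) holds for a given number of factors, and let $H$ have that many. Fix $z$, $t$ and $e=(\zeta,\zeta')\in\mathcal E_j$. Choose a walk $\pi$ from $z_{t-}$ to $\zeta$. Let $\gamma$ be the closed walk formed by $\pi$, $e$, the reverse of $e$, and the reverse of $\pi$.

Take $r<t$ so close to $t$ that $z$ has no transition in $[r,t)$. Form $z^r$ by inserting $\pi$ at time $r$ and the rest of $\gamma$ at time $t$, ahead of any transitions of $z$ at $t$. Form $\hat z^r$ from $z^r$ by moving the transition $e$ that follows $\pi$ from time $t$ to time $r$.

The two paths differ only on $[r,t)$, and only in coordinate $j\notin B$. The factor $g$ is thus the same for both, and (1) gives

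$$
\frac{\alpha_e(t)}{\alpha_e(r)}\,f(\hat z^r,u)=f(z^r,u)\exp\Big\{-\int_r^t\delta_e(\alpha(v))\,dv\Big\}.
$$

Put $H_1=H/c_\gamma(\alpha(t))$ and $H_2=H_1\,\alpha_e(t)/\alpha_e(r)$. The induction hypothesis covers both. Hence

$$
\frac{\bar f_{H_1}(z^r)-\bar f_{H_2}(\hat z^r)}{t-r}
=\int H_1\,f(z^r,u)\,\frac{1-\exp\{-\int_r^t\delta_e(\alpha(v))dv\}}{t-r}\,\mu_{z_0}(du)
$$

has the same value under $P$ and $P'$.

Let $r\uparrow t$. The last fraction is bounded and tends to $\delta_e(\alpha(t))$, by left-continuity. By (2), $f(z^r,u)\to c_\gamma(\alpha(t,u))f(z,u)$. By dominated convergence, the limit is $\bar f_{H\delta_e(\alpha(t))}(z)$. This completes the induction. ∎

### B.3 Propagation along paths

Now let $P,P'\in\mathcal P_{\rm rel}(G)$. By Lemma 2(a) and (b), the loop products together with the rates of all nodes outside $\mathrm{ch}(U)$ form a revealed family.

Suppose that a revealed family contains these and the rates of some $j\notin B$. By Lemma 2(c), we may add the contrasts on $\mathcal E_j$. Let $\varphi$ be the countable vector of all loop products and all rates and contrasts on $\mathcal E_j$. Let $e\in\mathcal E_i$, where $i$ is an observed child of $j$.

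By Lemma 1, $\alpha_e=\Psi_e(\varphi(\alpha))$ on the set of relevant vectors, for some function $\Psi_e$. That set is $\sigma$-compact, and $\Psi_e$ is continuous on the image of each compact subset. So $\Psi_e$ is Borel measurable.

For almost every $t\le s$, we thus have $\alpha_e(t)=\Psi_e(\varphi(\alpha(t)))$ almost surely on $\{\tau>s\}$, under both $P$ and $P'$. The joint laws still agree when these variables are included. By left-continuity, they agree when $\alpha_e(t)$ is included for all $t\in(0,s]$.

The rates of $i$ can therefore be added to the revealed family. Induction along the paths of Definition 3 adds every anchored node. ∎

## Appendix C. Sufficiency in Theorem 2 and Proposition 2

We use two standard facts about counting processes with bounded intensities (Jacod, 1975).

* If the intensities of a subsystem depend only on its own history and the initial values, then they and the initial law determine the joint law of the subsystem and the initial values.
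* Re-weighting by a ratio of likelihood factors replaces the corresponding intensities and leaves all others unchanged.

Assume condition 3 of Theorem 2, and fix $s$. If $U\notin D$, there is no terminal event and no node of $D$ is a child of $U$. The rates of $D$ are then identified by Lemma 2(a). Together with the intervention and the law of $Z_0$, they determine the interventional law of $Z^{D\cup A}$.

Suppose that $U\in D$. Let $V^{\rm an}$ be the set of anchored nodes, $K=V\setminus V^{\rm an}$ and $K'=K\setminus D$. For $S\subset V$, let $P^S$ be the distribution obtained by setting all rates of the nodes in $S$ to one. Let $k_i$ be the likelihood factor of node $i$ on $[0,s]$, relative to unit rates. Let $\tilde k_a$ be the corresponding factor for the interventional intensities. Call a distribution *known* if the law that it gives to $(Z,O,\Lambda)$ up to time $s$, on $\{\tau>s\}$, is identified.

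*Step 1.* By Theorem 1(a), $P$ is known. The weight $\prod_{i\in V^{\rm an}}k_i^{-1}$ is a function of $(Z,\Lambda)$. Hence $P^{V^{\rm an}}$ is known.

*Step 2.* No node of $K'$ has a child in $(K\cap D)\cup\{U\}$. For a treatment, this is condition 3. Any other node with such a child would belong to $D$. Thus, under $P^{V^{\rm an}}$, no intensity outside $K'$ depends on $Z^{K'}$.

It follows that $(Z_0,Z^{V\setminus K'},U)$ has the same law under $P^{V^{\rm an}}$ and $P^{V^{\rm an}\cup K'}$. Under the latter, given these variables, $Z^{K'}$ consists of independent unit-rate chains started from $Z_0^{K'}$. Since $(O,\Lambda,\tau)$ is a function of $U$, the distribution $P^{V^{\rm an}\cup K'}$ is known.

*Step 3.* Note that $A\subset V^{\rm an}\cup K'$. Re-weight $P^{V^{\rm an}\cup K'}$ by

$$
\prod_{a\in A}\tilde k_a\prod_{i\in V^{\rm an}\cap D}k_i,
$$

which is a function of $(Z,O,\Lambda)$. The result is a known distribution in which $A$ has its interventional intensities and $D$ has its original ones. These intensities depend only on the history of $D\cup A$. The law of this subsystem is therefore the same as under $\tilde P$, and the effect is identified.

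This proves 3 ⇒ 1, and 1 ⇒ 2 is immediate. For Proposition 2, use the same argument with $V\setminus\mathrm{ch}(U)$ in place of $V^{\rm an}$. It then needs only Lemma 2(a), which does not use relevance. ∎

## Appendix D. Necessity

Setting inconvenient edges to zero would violate relevance. We therefore construct observationally equivalent pairs that persist under small changes of the rates.

Replace $U$ in $G$ by a binary process $Z^0$. Put $V^+=V\cup\{0\}$ and $K^+=K\cup\{0\}$. Definition 3 gives

$$
K\subset\mathrm{ch}(U),\qquad \mathrm{pa}(K^+)\subset K^+\cup B. \tag{4}
$$

In this appendix, $Z$ includes $Z^0$ and starts from a fixed state $\zeta^*$. Rate vectors are time-constant, refer to $V^+$, and are compatible with $G$. Recorded counting processes have intensity zero unless stated otherwise. Each rate vector then defines a finite Markov member of $\mathcal P(G)$, with $U$ encoding $Z^0$.

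Let $\alpha^\circ$ give every transition of node $i$ the rate $1/|E_i|$. Under its generator $L^\circ$, each coordinate is resampled uniformly at rate one.

### D.1 Lifts

For non-empty $S\subset V^+$, let $\mathbb B_S$ be the Euclidean ball of vectors $m=(m_i)_{i\in S}$, where each $m_i:E_i\to\mathbb R$ has mean zero and $\sum_{i,x}m_i(x)^2\le1/4$. Put

$$
h_m(\zeta)=\prod_{i\in S}\{1+m_i(\zeta_i)\}.
$$

This function is positive and has mean one under the uniform law. For a rate vector $\alpha$, let $L_b$ be the generator of the coordinates in $S$ when the other coordinates are frozen at $b$.

A *lift* of $\alpha$ on $S$ consists of a finite set $\mathcal M\subset\mathbb B_S$, weights $\nu_m>0$ and generator matrices $R_b$ on $\mathcal M$, such that $\Pi(\zeta_S,m)=\nu_mh_m(\zeta)$ satisfies

$$
\Pi\mathbf 1=\mathbf 1,\qquad \Pi R_b=L_b\Pi\quad\text{for all }b. \tag{5}
$$

The lift is *strict* if the $h_m$, $m\in\mathcal M$, span all functions of $\zeta_S$, and all off-diagonal entries of each $R_b$ are positive.

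The *lifted process* $(Z,M)$ starts with $M_0\sim\Pi(\zeta^*_S,\cdot)$. The process $M$ moves according to $R_b$, with $b$ the current state outside $S$. While $M=m$, transition $e=(\zeta,\zeta')$ has rate $\alpha_eh_m(\zeta')/h_m(\zeta)$.

Since $h_m$ is a product, this creates no new dependence between coordinates of $Z$, and it changes no rates outside $S$. The lifted process therefore belongs to $\mathcal P(G)$, with $U$ encoding $(Z^0,M)$, provided that $S\subset\mathrm{ch}(U)\cup\{0\}$ and $R_b$ depends only on coordinates in $B$.

**Lemma 3.** *In the lifted process, $Z$ is Markov with rate vector $\alpha$.*

*Proof.* Let $\pi_\zeta$ be the row $\Pi(\zeta_S,\cdot)$. For $e=(\zeta,\zeta')$, let $C_e$ be the diagonal matrix of lifted rates, and let $C_\zeta$ be the sum of $C_e$ over transitions out of $\zeta$. Then $\pi_\zeta C_e=\alpha_e\pi_{\zeta'}$. By (5),

$$
\pi_\zeta(R_b-C_\zeta)=\sum_{e=(\zeta,\zeta')}\alpha_e(\pi_{\zeta'}-\pi_\zeta)-\sum_{e=(\zeta,\zeta')}\alpha_e\pi_{\zeta'}=-q(\zeta)\pi_\zeta .
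$$

The density of a path of $Z$ is obtained by multiplying $\pi_{\zeta^*}$ by $\exp\{t(R_b-C_\zeta)\}$ for each sojourn of length $t$, by $C_e$ for each jump, and finally by $\mathbf 1$. The two identities reduce this product to the Markov density. ∎

**Lemma 4.** *The vector $\alpha^\circ$ has a strict lift on $S$, with $R$ not depending on $b$, whose set $\mathcal M$ contains any prescribed finite subset of $\mathbb B_S$.*

*Proof.* Let $\mathcal H$ be the space of mean-zero functions of $\zeta_S$. The $h_m$, $m\in\mathbb B_S$, include tensor products of spanning sets, so they span all functions of $\zeta_S$. Hence the $h_m-1$ span $\mathcal H$. Also,

$$
L^\circ h_m=-\frac{d}{d\theta}h_{\theta m}\Big|_{\theta=1}. \tag{6}
$$

We claim that $L^\circ h_m$ lies in the interior, in $\mathcal H$, of the convex cone generated by $\{h_{m'}-h_m:m'\in\mathbb B_S\}$. If not, some non-zero linear functional $\ell$ is non-positive on the cone and satisfies $\ell(L^\circ h_m)\ge0$. The polynomial $\phi(m')=\ell(h_{m'}-1)$ is then non-constant and attains its maximum over the ball at $m$. It is affine in each block $m'_i$, and hence harmonic.

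A non-constant harmonic function attains its maximum over a ball only on the boundary, and its outward derivative there is strictly positive (Gilbarg and Trudinger, 2001, Theorem 2.2 and Lemma 3.4). By (6), $\ell(L^\circ h_m)<0$. This contradiction proves the claim.

An interior point of a cone is interior to the cone of finitely many of its generators. For a finite set of generators, being interior means that they span the space and that the point is a combination of them with strictly positive coefficients. This property persists under small perturbations and when generators are added.

By compactness, one finite set $\mathcal M$ therefore serves for every $m\in\mathbb B_S$, and it can be taken to contain the prescribed set. In particular, there is a generator matrix $\Gamma$ on $\mathcal M$, with positive off-diagonal entries, such that

$$
L^\circ h_m=\sum_{m'\in\mathcal M}\Gamma(m,m')h_{m'},\qquad m\in\mathcal M.
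$$

Let $\nu$ be the stationary law of $\Gamma$. Then $L^\circ\sum_m\nu_mh_m=0$. So $\sum_m\nu_mh_m$ is constant, and equals its mean, one. The time reversal $R(m',m)=\nu_m\Gamma(m,m')/\nu_{m'}$ is a generator with positive off-diagonal entries, and the last display gives (5). The differences $h_{m'}-h_m$ span $\mathcal H$ and $h_m$ has mean one, so the lift is strict. ∎

**Lemma 5.** *If $\alpha$ has a strict lift on $S$, then so does every $\alpha'$ close enough to $\alpha$, with the same $\mathcal M$ and $\nu$ and with $R_b'$ continuous in $\alpha'$.*

*Proof.* The matrix $\Pi$ has a right inverse $\Pi^+$. Put

$$
R_b'=R_b+\Pi^+(L'_b-L_b)\Pi . \tag{7}
$$

Then $\Pi R'_b=L'_b\Pi$ and $R'_b\mathbf 1=0$. The off-diagonal entries stay positive for $\alpha'$ near $\alpha$. ∎

For $S=K^+$, (4) shows that $L_b$ and $L'_b$ depend on $b$ only through coordinates in $B$. Thus (7) keeps the lifted process in $\mathcal P(G)$.

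We can also arrange relevance. Fix the value of $Z^0$, and in the lifted process also the value of $M$. The rate vector induced on $V$ is obtained from $\alpha'$ by restriction and positive rescaling. This linear map is onto the space of compatible vectors on $V$. By Proposition 1, all of these finitely many induced vectors are relevant for an open and dense set of $\alpha'$. We call such $\alpha'$ *generic*.

### D.2 Proof of Theorem 1(b)

By Lemmas 4 and 5, some generic $\alpha'$ has a strict lift on $K^+$. The original and lifted processes belong to $\mathcal P_{\rm rel}(G)$. They are observationally equivalent by Lemma 3.

Take $i\in K$ and $e=(\zeta^*,\zeta')\in\mathcal E_i$. As $t\downarrow0$, the rate of $e$ tends to a constant in the original process. In the lifted process it tends to that constant times $h_{M_0}(\zeta')/h_{M_0}(\zeta^*)$. This ratio is not constant, since the $h_m$ span all functions of $\zeta_{K^+}$. ∎

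### D.3 Proof of 2 ⇒ 3 in Theorem 2

Suppose that condition 3 fails. Then there is a directed path

$$
a\to w_0\to w_1\to\cdots\to w_k,\qquad a\in A,\quad a,w_0\in K^+,
$$

with $k\ge0$, whose nodes $w_l$ avoid $A$ and whose last node is an outcome. Put $\chi_l(\zeta)=I(\zeta_{w_l}\ne\zeta^*_{w_l})$ and $d_l=1-1/|E_{w_l}|$. Fix $x'\ne\zeta^*_a$.

For small $\varepsilon>0$, define $\alpha^\varepsilon$ by changing $\alpha^\circ$ in two ways.

* All rates of $w_0$ are multiplied by $1+\varepsilon$ when $\zeta_a=x'$.
* For $l\ge1$, node $w_l$ enters state $x$ at rate $|E_{w_l}|^{-1}+\varepsilon\chi_{l-1}(\zeta)\{|E_{w_l}|^{-1}-I(x=\zeta^*_{w_l})\}$.

Apply Lemma 4 on $\{a,w_0\}$ to obtain a set $\mathcal M_1$. Apply it on $K^+$ to obtain $\mathcal M_2\supset\mathcal M_1$, where vectors are padded with zeros. By Lemma 5, we can fix $\varepsilon>0$ such that $\alpha^\varepsilon$ has strict lifts $(\mathcal M_1,\nu^1,R^1)$ on $\{a,w_0\}$ and $(\mathcal M_2,\nu^2,R_b^2)$ on $K^+$. Under $\alpha^\varepsilon$ the rates of $a$ and $w_0$ depend on no other node, so $R^1$ does not depend on $b$.

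*Step 1: the first lift changes the effect on $w_0$.* Consider the intervention that moves $a$ to $x'$ at a constant rate $r$, keeps it there, and freezes the other treatments. Let $\Delta_l(t)$ be the interventional mean of $\chi_l(Z_t)$ in the first lifted process, minus that in the original process.

We first take the limit $r\to\infty$, in which $a$ is set to $x'$ immediately. Write $v=\zeta^*_{w_0}$, $n=|E_{w_0}|$, $d=d_0$, and $\pi$ for the law of $M_0$. In the limit, $(Z^{w_0},M)$ has generator $R^1+(1+\varepsilon)\mathcal L$. Here $\mathcal L$ moves $w_0$ from $x$ to $y$ at rate $n^{-1}\{1+m_{w_0}(y)\}/\{1+m_{w_0}(x)\}$. Its exit rate from $v$ is

$$
Q(m)=\frac1{1+m_{w_0}(v)}-\frac1n .
$$

Direct calculation gives $R^1\chi_0=0$, $\mathcal L\chi_0(v,m)=Q(m)$ and $\mathcal L^2\chi_0(v,m)=-d/n-Q(m)^2$. For every state $x$ of $a$,

$$
\sum_m\Pi\{(x,v),m\}Q(m)=\frac1n\sum_{y\ne v}\sum_m\Pi\{(x,y),m\}=d .
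$$

In particular, $E_\pi Q=d$. Since $\zeta^*_a\ne x'$, equation (5) gives

$$
(\pi R^1)(m)=\frac1{|E_a|}\sum_x\big[\Pi\{(x,v),m\}-\pi(m)\big]+\pi(m)\{Q(m)-d\}.
$$

Hence $\sum_m(\pi R^1)(m)Q(m)=\mathrm{var}_\pi Q$. The second derivative at zero of the mean of $\chi_0(Z_t)$ is therefore

$$
(1+\varepsilon)\,\mathrm{var}_\pi Q-(1+\varepsilon)^2\big(d/n+d^2+\mathrm{var}_\pi Q\big).
$$

For the original process, the same formula holds with zero variance. Thus

$$
\Delta_0''(0)=-\varepsilon(1+\varepsilon)\,\mathrm{var}_\pi Q .
$$

The variance is positive. Otherwise $m_{w_0}(v)$ would be constant on $\mathcal M_1$, and the $h_m$ would satisfy a common linear constraint, contrary to strictness. So $\Delta_0\not\equiv0$ on $[0,T]$ in the limit, and hence for some finite $r$, which we now fix.

*Step 2: the difference reaches the outcome.* For $l\ge1$, the first lift does not change the rates of $w_l$. In both processes, the generator maps $\chi_l$ to $d_l(1+\varepsilon\chi_{l-1})-\chi_l$. Therefore

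$$
\Delta_l'=\varepsilon d_l\Delta_{l-1}-\Delta_l .
$$

By induction, $\Delta_k\not\equiv0$. So for some $t\le T$, the parameter

$$
\xi=\tilde E\int_0^t\chi_k(Z_v)\,dv
$$

differs between the original process and the first lifted process.

*Step 3: restoring relevance.* Extend $\nu^1$ and $R^1$ by zero to $\mathcal M_2$. For $0<\eta<1$, define $\nu=(1-\eta)\nu^1+\eta\nu^2$ and

$$
\nu_mR_b(m,m')=(1-\eta)\nu^1_mR^1(m,m')+\eta\,\nu^2_mR^2_b(m,m').
$$

Equations (5) are affine in the quantities $\nu_m$ and $\nu_mR_b(m,m')$, and both lifts satisfy them on $K^+$. So this defines a strict lift of $\alpha^\varepsilon$ on $K^+$, in which $R_b$ depends only on coordinates in $B$.

As $\eta\downarrow0$, the initial law and the rows of $R_b$ indexed by $\mathcal M_1$ converge to those of the first lift. The other rows equal those of $R_b^2$. Hence $\xi$ converges to its value in the first lifted process. Fix $\eta$ so small that it still differs from its value in the original process.

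Now use Lemma 5 to replace $\alpha^\varepsilon$ by a nearby generic $\alpha'$. Both values of $\xi$ are continuous in $\alpha'$, so they remain different. The original and lifted processes are now finite Markov members of $\mathcal P_{\rm rel}(G)$. They are observationally equivalent by Lemma 3.

If $w_k\in V$, then $\xi$ is determined by the effect, and the proof is complete. If $w_k=0$, then $U\in Y$. In both processes, give one recorded counting process the intensity $\varepsilon'\chi_k(Z_{t-})$, and let it affect no other intensity. Observational equivalence is preserved, because the law of $Z$, including $Z^0$, is the same in both. The interventional probability that this process has not jumped by time $t$ is $1-\varepsilon'\xi+O(\varepsilon'^2)$. It differs between the two for small $\varepsilon'>0$. ∎

### D.4 Necessity in Proposition 2

If the condition of Proposition 2 fails, there is a path as in Section D.3 with $a,w_0\in\mathrm{ch}(U)\cup\{0\}$. The first lifted process belongs to $\mathcal P(G)$, since $R^1$ does not depend on $b$. Steps 1 and 2, with the last paragraph of Step 3, use only this lift. They give two observationally equivalent members of $\mathcal P(G)$ with different effects. ∎
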